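# BROYDEN'S METHOD WITH APPROXIMATE NORM DESCENT: NONCONVERGENCE AND SHARP COMPLEXITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's method, without restarts and with derivative-free backtracking, on unconstrained nonlinear systems whose Jacobian is Lipschitz continuous and has a uniformly bounded inverse. We construct such a system in seven unknowns on which the algorithm of Marini, Morini and Porcelli, started from the exact Jacobian, generates iterates that accumulate on a closed curve containing no solution. We also analyze linesearches that ask for a decrease proportional to the $q$th power of the step norm. In terms of a dimensionless measure $H$ of the data, the worst-case number of iterations grows like $H^{2/(2-q)}$ for $1<q<2$. It is exponential in $H$ for $q=2$, which is the method of Li and Fukushima, and it is infinite for $q>2$. The examples require nonmonotonicity parameters $\eta_k=o(1/k)$, and the first one a sufficient decrease parameter below $1/2$.

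**Keywords:** nonlinear systems of equations; Broyden's method; approximate norm descent; counterexample; lower complexity bounds

## 1. Introduction.

This work concerns the global behaviour of Broyden's method [2] for the nonlinear system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

At the iterate $x_k$, the method searches along $p_k=-B_k^{-1}F(x_k)$, where $B_k$ is a secant approximation to the Jacobian $F'$. Since $\|F\|$ may increase along $p_k$, special linesearches are needed.

Griewank [6] and Li and Fukushima [9] devised derivative-free linesearches that give global convergence when $F'$ is Lipschitz continuous and nonsingular on a bounded level set. The test in [9] tolerates a summable relative increase of $\|F\|$ and charges a step $\lambda p_k$ with a multiple of $\|\lambda p_k\|^2$.

Marini, Morini and Porcelli [12], building on [14], proposed a Quasi-Newton algorithm that allows a convex constraint $x\in\Omega$ and charges the step with a multiple of $\lambda\|F(x_k)\|$; see [5] for a related scheme. They show that the iterates converge if the matrices $B_k^{-1}$ are uniformly bounded [12, Theorem 3.2]. They also bound the number of iterations after which either the residual or the steplength is small [12, Theorem 3.5]. In view of [9], one may hope that both the assumption on $B_k^{-1}$ and the small-steplength alternative can be removed for Broyden's matrices when $F$ is regular.

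We show that neither can be removed, even if $\Omega=\mathbb R^7$, $B_0=F'(x_0)$, and $F$ is a diffeomorphism with $F'$, $(F')^{-1}$ and $F''$ bounded. We then determine what a charge $\beta\|\lambda p_k\|^q$ can guarantee. Let $L$ be a Lipschitz constant of $F'$, let $c_F$ bound $\|(F')^{-1}\|$, and let $H$ be proportional to $(Lc_F)^q\|F(x_0)\|/\beta$. The worst-case number of iterations depends on $H$ as follows.

| Linesearch | Worst case |
|---|---|
| $1<q<2$ | $\Theta(H^{2/(2-q)})$ |
| $q=2$, as in [9] | $e^{\Theta(H)}$ |
| $q>2$, or the rule of [12] | no convergence |

All statements refer to $\Omega=\mathbb R^n$ and to Broyden's update without restarts. The examples need $\eta_k=o(1/k)$, which holds for every nonincreasing summable sequence. For the rule of [12] they also need $\alpha<1/2$.

We know of no earlier global complexity bound, upper or lower, for the method of [9], and of no example of the above kind for Broyden's method. The explicit rates in [10] are local, and the lower bounds in [15] concern methods that evaluate Jacobians. The closest negative results are the nonconvergence examples for minimization by the BFGS method [4, 13] and the DFP method [11]. From [4, 13] we take the idea of designing the iterates first and interpolating the function afterwards. Our upper bounds are a quantitative form of the bounded deterioration argument of [3, 9].

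Section 2 states the algorithms and Section 3 gives the upper bounds. In Section 4 we build one family of systems and derive all the negative results from it.

### 1.1. Notations.

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or induced) norm and the Frobenius norm. We write $F_k=F(x_k)$, $F'_k=F'(x_k)$, $s_k=x_{k+1}-x_k$, $u_k=s_k/\|s_k\|$ and $P_k=I-u_ku_k^T$. The letters $c,C$ stand for positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. Multiplication by a complex number is regarded as a real $2\times2$ matrix.

## 2. The algorithms.

We make two assumptions.

**Assumption 2.1.** *The numbers $\eta_k$ are positive and $\sum_k\eta_k\le\eta<\infty$.*

**Assumption 2.2.** *The map $F$ is differentiable, and $\|F'(x)^{-1}\|\le c_F$, $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

The methods under study share the following form.

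**Algorithm 1.** Given $x_0$, an invertible $B_0$, $\sigma\in(0,1)$ and an acceptance rule, for $k=0,1,\dots$ do:

1. If $F_k=0$ stop. Otherwise solve $B_kp_k=-F_k$.
2. Try $\lambda=1,\sigma,\sigma^2,\dots$ until the rule accepts a step $s_k$. Let $\lambda_k$ be the last value tried.
3. Set $x_{k+1}=x_k+s_k$ and
$$B_{k+1}=B_k+\frac{(F_{k+1}-F_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{2.1}$$

**Rule M** has parameters $\alpha,\gamma,\epsilon_\ell\in(0,1)$. It first tests

$$\|F(x_k+s)\|\le(1-\alpha(1+\lambda))\|F_k\| \tag{2.2}$$

for $s=\lambda p_k$ and $s=-\lambda p_k$. It then tests

$$(1-\alpha\gamma\epsilon_\ell)\|F_k\|\le\|F(x_k+s)\|\le(1+\eta_k-\alpha\lambda)\|F_k\| \tag{2.3}$$

for the same two steps in the same order, and accepts at the first success. This gives the algorithm of [12] with $\Omega=\mathbb R^n$ and Broyden's update.

**Rule L$_q$** has parameters $q>1$ and $\beta>0$. It accepts $s=\lambda p_k$ if

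$$\|F(x_k+s)\|\le(1+\eta_k)\|F_k\|-\beta\|s\|^q. \tag{2.4}$$

Rule L$_2$ is the linesearch of [9]. The method in [9] also has a preliminary test for a unit step that reduces $\|F\|$, and may damp (2.1) to avoid a singular matrix. In our examples that test changes no step and no damping is needed.

## 3. Iteration complexity.

We begin with the upper bounds. For Rule L$_q$ and a tolerance $0<\epsilon_F<\|F_0\|$, let

$$R=e^\eta\|F_0\|,\qquad H=\frac{(5Lc_F)^qR}{\beta},\qquad E_k=3c_F\|B_k-F'_k\|_F,$$

$$t_*=\min\left\{\frac1{3Lc_F},\,(6\beta c_F)^{-\frac1{q-1}}\right\},\qquad \lambda_*=\min\left\{1,\frac{2\sigma t_*}{3c_FR}\right\},\qquad k_\dagger=H+\frac4{\lambda_*}\ln\frac R{\epsilon_F}.$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that Algorithm 1 with Rule L$_q$ performs $K$ iterations and $\|F_K\|>\epsilon_F$.*

*i) If $1<q<2$, then $K\le\max\{2k_\dagger+4E_0^2,\ (4H)^{2/(2-q)}\}$.*

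*ii) If $q=2$, then $K\le k_\dagger+e^{2H}(k_\dagger+2E_0^2+1)$.*

*Proof.* Divide (2.4) by $\prod_{j\le k}(1+\eta_j)\le e^\eta$ and sum over $k$. With $d_k=5Lc_F\|s_k\|$, this gives

$$\|F_k\|\le R,\qquad \sum_kd_k^q\le H. \tag{3.1}$$

Let $\zeta_k=3c_F\|(B_k-F'_k)u_k\|$, and call iteration $k$ *accurate* if $\zeta_k\le1$. At an accurate iteration $\|F'_kp_k+F_k\|\le\|p_k\|/(3c_F)$, while $\|F'_kp_k\|\ge\|p_k\|/c_F$. Hence $\|p_k\|\le\frac32c_F\|F_k\|$ and $\|F'_kp_k+F_k\|\le\frac12\|F_k\|$. For $\lambda\in(0,1]$ and $t=\lambda\|p_k\|\le1/(3Lc_F)$ we obtain

$$\|F(x_k+\lambda p_k)\|\le\Big(1-\frac\lambda2\Big)\|F_k\|+\frac L2t^2\le\Big(1-\frac\lambda4\Big)\|F_k\|\le\|F_k\|-\frac t{6c_F}.$$

Thus (2.4) holds when $t\le t_*$, and so $\lambda_k\ge\lambda_*$. Moreover, an accurate iteration either has $d_k>1$ or satisfies $\|F_{k+1}\|\le(1-\lambda_*/4)\|F_k\|$. By (3.1) and $\|F_K\|>\epsilon_F$, at most $k_\dagger$ of the $K$ iterations are accurate.

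To count the others, note that (2.1) gives

$$B_{k+1}-F'_k=(B_k-F'_k)P_k+(F_{k+1}-F_k-F'_ks_k)u_k^T/\|s_k\|.$$

Consequently

$$E_{k+1}\le\sqrt{E_k^2-\zeta_k^2}+d_k. \tag{3.2}$$

Let $m_k$ be the number of inaccurate iterations among the first $k$.

*i)* By (3.2) and the triangle inequality, $\sqrt{E_{k+1}^2+m_{k+1}}\le\sqrt{E_k^2+m_k}+d_k$. Hölder's inequality then gives $\sqrt{m_K}\le E_0+H^{1/q}K^{1-1/q}$, so that

$$K\le k_\dagger+2E_0^2+2H^{2/q}K^{2-2/q}.$$

If $K>2k_\dagger+4E_0^2$, it follows that $K^{(2-q)/q}\le4H^{2/q}$, which proves the claim.

*ii)* Let $V_k=2E_k^2+1$. Squaring (3.2) and using $2E_kd_k\le\frac12+2E_k^2d_k^2$, we get

$$V_{k+1}\le(1+2d_k^2)V_k\pm1,$$

with the plus sign at accurate iterations and the minus sign at the others. Divide by $\prod_{j\le k}(1+2d_j^2)\in[1,e^{2H}]$ and sum. The result is $0\le V_0+k_\dagger-e^{-2H}m_K$. □

**Remark.** For Newton's method every iteration is accurate, so it needs at most $k_\dagger+1$ iterations with Rule L$_q$, for any $q>1$. The remaining terms in Theorem 3.1 are the price of secant updating.

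## 4. Worst-case systems.

We construct iterates that wind around a closed curve with $\|s_k\|\asymp k^{-1/2}$, while $\|F_k\|$ decreases at a rate of our choice. The sum $\sum_{k\le K}\|s_k\|^q$ is then of order $K^{1-q/2}$, $\ln K$ or $1$, according as $q<2$, $q=2$ or $q>2$. This accounts for the three regimes.

It is convenient to run the method backwards. Given points $x_k$ and steplengths $\lambda_k$, suppose that vectors $g_k$ and matrices $B_k$ satisfy

$$g_k=g_{k+1}-B_{k+1}s_k,\qquad B_k=B_{k+1}P_k-\lambda_k\frac{g_ks_k^T}{\|s_k\|^2}. \tag{4.1}$$

Then $B_ks_k=-\lambda_kg_k$, and (2.1) holds for every $F$ with $F(x_k)=g_k$. We first solve (4.1) approximately in $\mathbb R^4$ with $\lambda_k=0$. We then correct the solution, and finally interpolate $F$.

### 4.1. The limit curve.

Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R\times\mathbb R$ and $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let

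$$S=\operatorname{diag}(-i,1,-1),\qquad Q=\operatorname{diag}(i,-1),\qquad \mathbf e=(0,1,0)\in\mathbb R^4,$$

so that $S\mathbf e=\mathbf e$. A *parallel frame* [1] along a regular curve $X$ in $\mathbb R^4$ is a $4\times3$ matrix function $N$ with $N^TN=I$, $N^TX'=0$ and $N^TN'=0$. It is determined by $N(0)$ through a linear differential equation.

**Lemma 4.1.** *There is a smooth embedding $X:\mathbb R/2\pi\mathbb Z\to\mathbb R^4$ with a parallel frame $N$ such that:*

*i) $X(\theta+\frac\pi2)=SX(\theta)$ and $N(\theta+\frac\pi2)=SN(\theta)Q^T$.*

*ii) The vector $\kappa=N^TX''=(\kappa_1,\kappa_2)$ satisfies $\kappa_1=\psi'e^{i\psi}$ and $|\kappa_2|\le|\kappa_1|/3$, where $\psi'>0$ and $\psi(\theta+\frac\pi2)=\psi(\theta)+\frac\pi2$.*

*iii) $X'(\theta)$, $X''(\theta)$ and $\mathbf e$ are linearly independent for all $\theta$.*

*iv) No point $X(\theta)+\ell X'(\theta)$ with $\ell\ne0$ lies on the curve.*

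*Proof.* Let $Z=e^{3i\theta}+2e^{-i\theta}$ and $y=\sin4\theta$. For $\rho>0$ consider the space curve $X_\rho=(Z,\rho y)$. We have $Z(\theta+\frac\pi2)=-iZ(\theta)$ and $|Z|^2=5+4\cos4\theta$. A point of the curve thus determines $e^{4i\theta}$, and then $\theta$, so $X_\rho$ is injective.

Write $[z,z']=\operatorname{Im}(\bar zz')$. Direct computation gives

$$[Z',Z'']=23-12\cos4\theta,\qquad [Z',Z''']=48\sin4\theta,\qquad [Z'',Z''']=239+36\cos4\theta,$$

$$\det(X_\rho',X_\rho'',X_\rho''')=\rho\,(768-516\cos4\theta+144\cos^24\theta)>0.$$

Hence $X_\rho$ has positive curvature and torsion, and satisfies *iii)*.

The total torsion $\mathcal T(\rho)$ is the length of the spherical curve obtained by normalizing

$$X_\rho'\times X_\rho''=(\rho V,\,[Z',Z'']),\qquad V=i(y'Z''-y''Z')\ne0.$$

It tends to $0$ as $\rho\to0$, and to the total variation of $\arg V$ as $\rho\to\infty$. The identity

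$$(X_\rho'\times X_\rho'')\times(X_\rho'\times X_\rho''')=\det(X_\rho',X_\rho'',X_\rho''')\,X_\rho'$$

shows that $[V,V']$ has the sign of $y'$, so $\arg V$ is not monotone. Since $V(\theta+\frac\pi2)=-iV(\theta)$, its total variation exceeds $2\pi$. We can therefore fix an interval $[\rho_1,\rho_2]$ on which $\pi<\mathcal T<3\pi$, with $\mathcal T(\rho_1)<2\pi<\mathcal T(\rho_2)$.

Regard $X_\rho$ as a curve in $\mathbb R^4$ with last coordinate zero. Take a positively oriented parallel frame in $\mathbb R^3$ and append the last coordinate vector. Then $\kappa_2=0$, and the derivative of $\psi=\arg\kappa_1$ with respect to arclength is the torsion [1]. So *i)* holds with $Q$ replaced by $\operatorname{diag}(e^{i\mathcal T(\rho)/4},-1)$.

To obtain *iv)* we perturb the curve. Let $\mathcal P$ be the space of $\mathbb R^4$-valued trigonometric polynomials $\Xi$ of degree at most 8 with $\Xi(\theta+\frac\pi2)=S\Xi(\theta)$. For any $\theta,\tilde\theta$, some $\Xi\in\mathcal P$ vanishes at both points and has a prescribed derivative at $\theta$. To see this, use Hermite interpolation at the at most eight translates of $\theta,\tilde\theta$ by multiples of $\frac\pi2$, and average over the symmetry. With $X=X_1+\Xi$, the map

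$$(\Xi,\theta,\tilde\theta,\ell)\mapsto X(\tilde\theta)-X(\theta)-\ell X'(\theta)\in\mathbb R^4$$

is therefore a submersion where $\ell\ne0$. Its zero set there has dimension $\dim\mathcal P-1$, so *iv)* holds for almost all $\Xi$.

Fix such a $\Xi$, sufficiently small, and multiply the $\mathbf e$-coordinate of $X_1+\Xi$ by $\rho\in[\rho_1,\rho_2]$. The resulting curves satisfy *iv)*, have the symmetry $S$, and are uniformly $C^3$-close to $X_\rho$. Their parallel frames satisfy $N(\theta+\frac\pi2)=SN(\theta)Q_\rho^T$, with $Q_\rho$ orthogonal and close to $\operatorname{diag}(e^{i\mathcal T(\rho)/4},-1)$. The latter matrix has simple eigenvalues. After a small constant rotation of the frame we thus have $Q_\rho=\operatorname{diag}(e^{i\phi(\rho)},-1)$, with $\phi$ continuous and close to $\mathcal T/4$.

Choose $\rho$ with $\phi(\rho)=\frac\pi2$. By continuity, all the claims now hold except possibly $|\kappa_1|=\psi'$. A change of parameter $\theta=\Theta(\hat\theta)$ multiplies $\kappa$ by $\Theta'^2$ and $\psi'$ by $\Theta'$. Take $\Theta'=c\,\psi'(\Theta)/|\kappa_1(\Theta)|$, with $c$ such that $\Theta(\hat\theta+\frac\pi2)=\Theta(\hat\theta)+\frac\pi2$, and divide the curve by $c$. □

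We set $w=X'/\|X'\|$, $\xi=\kappa/\|X'\|$ and $Y=ie^{i\psi}$. Then $Y$ is a diffeomorphism onto the unit circle, and

$$N'=-w\xi^T,\qquad Y'=i\psi'Y=-\kappa_1. \tag{4.2}$$

Let $\langle g\rangle$ be the mean of $g$ over $\theta$, and let $\mathcal Ig$ be the primitive in $\theta$ of $g-\langle g\rangle$ that has mean zero. We call a function *equivariant* if the shift of $\theta$ by $\frac\pi2$ acts on it as $g\mapsto Qg$ (for vectors) or $g\mapsto QgQ^T$ (for matrices). The operator $\mathcal I$ preserves equivariance.

An equivariant vector has mean zero. The mean of an equivariant matrix commutes with $Q$, so it equals $\operatorname{diag}(z,z')$ with $z\in\mathbb C$ and $z'\in\mathbb R$. Any two such means commute. In particular, by Lemma 4.1 *ii)*,

$$\tfrac12\langle\xi\xi^T\rangle=a\operatorname{diag}(1,\nu),\qquad a=\tfrac14\langle|\xi_1|^2\rangle>0,\qquad 0\le\nu\le\tfrac29. \tag{4.3}$$

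### 4.2. The iterates and the matrices.

For parameters $\delta,\chi\in(0,1]$ and $K\ge1$, and for large $\tau$, let

$$r(\tau)=1+\frac1\tau+\frac{\delta}{1+K^{-\chi/2}e^{\chi\tau}},\qquad h(\tau)=r(\tau)e^{-\tau}. \tag{4.4}$$

The function $r$ decreases to 1, and $\tau^{-2}\le|r'|\le\tau^{-2}+\delta$. Each derivative of $r$ is bounded independently of the parameters. All estimates below are uniform in $\chi$ and $K$, and those of this subsection are also uniform in $\delta$.

Let $\mathcal O_m$ be the class of smooth functions of $\theta\in\mathbb R/2\pi\mathbb Z$ and large $\tau$ that are $O(e^{-m\tau})$ together with each of their partial derivatives. Given a $\frac\pi2$-periodic $b\in\mathcal O_0$, define

$$\Phi(\theta,\tau)=(\theta+h+h^2b,\ \tau+ah^2),\qquad g^+=g\circ\Phi.$$

For $g\in\mathcal O_m$, Taylor's formula gives

$$g^+-g=h\,\partial_\theta g+\mathcal O_{m+2},\qquad\text{and}\qquad g^+-g=ah^2g'+\mathcal O_{m+4}\ \text{ if } g=g(\tau). \tag{4.5}$$

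The iterates will be the values of

$$x(\theta,\tau)=X(\theta)+(r(\tau)-1)\mathbf e$$

along an orbit of $\Phi$. Accordingly, let $s=x^+-x$, $u=s/\|s\|$ and $P=I-uu^T$. The next lemma is proved by the classical method of averaging.

**Lemma 4.2.** *There are a real number $\omega$ depending only on the curve, a function $b$ as above, a $3\times4$ matrix function $M$ and an $\mathbb R^3$-valued function $f$ such that, with $\varrho=re^{i\omega r}$,*

$$M^+P-M\in\mathcal O_{12},\qquad f^+-f-M^+s\in\mathcal O_{12}, \tag{4.6}$$

$$f-(\varrho Y,0)\in\mathcal O_{3/4},\qquad \|f^+\|^2-\|f\|^2=2arr'h^2+\mathcal O_{5/2}. \tag{4.7}$$

*For large $\tau$, the three singular values of $M$ are at least $1/2$.*

*Proof.* The function $b$ is left arbitrary until Step 3.

*Step 1: the product of two projections.* We have $s=hX'+h^2(bX'+\frac12X''+ar'\mathbf e)+\mathcal O_3$. Hence $u=w+\mathcal O_1$ and

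$$v:=N^Tu=hv_0+\mathcal O_2,\qquad v_0=\tfrac12\xi+ar'N^T\mathbf e/\|X'\|.$$

Define $\Gamma=(N^+)^TP^+PN\,(N^TPN)^{-1}$. Then

$$(N^+)^TP^+P=\Gamma N^TP, \tag{4.8}$$

because both sides vanish on $u$ and agree on the columns of $N$. By (4.2),

$$(N^+)^TN=I-\tfrac12h^2\xi\xi^T+\mathcal O_3,\qquad (N^+)^Tu=v-h\xi+\mathcal O_2,\qquad N^Tu^+=v+h\xi+\mathcal O_2.$$

Expanding $P^+P$, we find

$$(N^+)^TP^+PN=I-\tfrac12h^2\xi\xi^T-v(v+h\xi)^T-(v-h\xi)v^T+vv^T+\mathcal O_3.$$

Since $N^TPN=I-vv^T$, this yields

$$\Gamma=I-h^2A+\mathcal O_3,\qquad A=\tfrac12\xi\xi^T+v_0\xi^T-\xi v_0^T.$$

Both $\Gamma$ and $A$ are equivariant, and $A$ does not depend on $b$. The skew part of $A$ is $ar'$ times a function of $\theta$ alone. By (4.3), therefore,

$$\langle A\rangle=a\operatorname{diag}(1+i\omega r',\nu)$$

for a constant $\omega$ determined by the curve.

*Step 2: the matrix $M$.* Let $D=\operatorname{diag}(e^{\tau+i\omega r},e^{\nu\tau})\in\mathcal O_{-1}$, so that $D^{-1}D^+=I+h^2\langle A\rangle+\mathcal O_4$. We look for $M=DUN^TP$ with $U$ equivariant. By (4.8),

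$$M^+P-M=D(\mathcal LU)N^TP,\qquad \mathcal LU:=D^{-1}D^+U^+\Gamma-U.$$

For $U\in\mathcal O_m$ we have

$$\mathcal LU=U^+-U+h^2(\langle A\rangle U-UA)+\mathcal O_{m+3}.$$

In particular, $U=I+h\,\mathcal IA$ gives $\mathcal LU\in\mathcal O_3$.

Suppose that $g=\mathcal LU\in\mathcal O_m$ with $m\ge3$. The matrix

$$\Lambda(\tau)=\int_\tau^\infty\frac{\langle g\rangle}{ah^2}\,d\tau'\in\mathcal O_{m-2}$$

commutes with $Q$ and with $\langle A\rangle$. By (4.5), $\mathcal L(U+\Lambda)=\tilde g+\mathcal O_{m+1}$, where

$$\tilde g=g-\langle g\rangle+h^2\Lambda(\langle A\rangle-A)\in\mathcal O_m$$

has mean zero. Hence $\mathcal L(U+\Lambda-h^{-1}\mathcal I\tilde g)\in\mathcal O_{m+1}$.

Finitely many such corrections give $\mathcal LU\in\mathcal O_{13}$, with

$$U=I+h\,\mathcal IA+\Lambda_1(\tau)+\mathcal O_2,\qquad \Lambda_1=\operatorname{diag}(z_1,z_2)\in\mathcal O_1.$$

This proves the first part of (4.6). The bound on the singular values follows from $\|D^{-1}\|\le1$ and $UN^TP=N^T+\mathcal O_1$.

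*Step 3: the vector $f$ and the choice of $b$.* Let $\Delta=h+h^2b$. Then $\Delta^+-\Delta\in\mathcal O_3$, and expansion about $\theta+\Delta$ gives

$$s^+-s=(\Delta^+-\Delta)(X')^++\Delta^2(X'')^++\mathcal O_4.$$

Moreover $M^+s^+=0$, $N^TPX'\in\mathcal O_1$ and $N^TPX''=\kappa-hv_0\,w^TX''+\mathcal O_2$. It follows that

$$M^+s=-h^2D\left[(1+2hb)\kappa+\Lambda_1\kappa+hG+\mathcal O_2\right],$$

where $G=\kappa'-v_0\,w^TX''+(\mathcal IA)\kappa\in\mathcal O_0$ is equivariant and does not depend on $b$. By (4.2), the two components of $M^+s$ satisfy

$$(M^+s)_1=h\varrho\left[(1+z_1+2hb)Y'-hG_1\right]+\mathcal O_3,\qquad (M^+s)_2\in\mathcal O_{2-\nu}.$$

Try $f_1=\varrho[(1+z_1)Y+hY_1]$ with $Y_1\in\mathcal O_0$. Then $f_1^+-f_1-(M^+s)_1\in\mathcal O_3$, provided that

$$\partial_\theta Y_1=bY'+\partial_\theta W,\qquad W=-\mathcal I\left(G_1+\tfrac12Y''+a\varrho'Y/\varrho\right). \tag{4.9}$$

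The argument of $\mathcal I$ has mean zero by equivariance, and $W$ does not depend on $b$. We may therefore define

$$y_1=-\operatorname{Re}(\bar YW),\qquad y_2=\frac{\partial_\theta y_1}{\psi'},\qquad b=y_1+\frac{\partial_\theta y_2}{\psi'},\qquad Y_1=W+(y_1+iy_2)Y.$$

This $b$ is $\frac\pi2$-periodic and belongs to $\mathcal O_0$. Using $Y'=i\psi'Y$, one checks (4.9). Also, $\operatorname{Re}(\bar YY_1)=0$.

Start from $f=(f_1,0)$. The residual $g=f^+-f-M^+s$ is equivariant and so has mean zero. By (4.5), replacing $f$ with $f-h^{-1}\mathcal Ig$ improves each component of the residual by one order. Finitely many such corrections give the second part of (4.6). They change $f_1$ by $\mathcal O_2$ and produce $f_2\in\mathcal O_{1-\nu}\subset\mathcal O_{3/4}$.

Finally, $\operatorname{Re}(\bar YY_1)=0$ gives

$$\|f\|^2=r^2|1+z_1(\tau)|^2+\mathcal O_{3/2},$$

and (4.7) follows from (4.5). □

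We now pass to an exact solution with positive steplengths. For a large $\tau_0$, let $(\theta_k,\tau_k)=\Phi^k(0,\tau_0)$, and let a subscript $k$ denote evaluation at this point. Since $\tau_{k+1}-\tau_k=ah_k^2$, we have

$$\|s_k\|\asymp h_k,\qquad h_k^{-2}\asymp k+e^{2\tau_0},\qquad \sum_{l\ge k}h_l^m=O(h_k^{m-2})\quad(m>2). \tag{4.10}$$

Let $\lambda_k$ be the largest integer power of $\sigma$ not exceeding $h_k^{13}$.

**Lemma 4.3.** *If $\tau_0$ is large, there are $g_k\in\mathbb R^4$ and invertible $B_k\in\mathbb R^{4\times4}$, $k\ge0$, that satisfy (4.1) and*

$$g_k=\begin{pmatrix}1\\ f(\theta_k,\tau_k)\end{pmatrix}+O(h_k^9),\qquad B_k=\begin{pmatrix}0\\ M_k\end{pmatrix}+O(h_k^{10}),\qquad \|B_k^{-1}\|\le \frac C{\lambda_k}.$$

*Proof.* Denote the two remainders by $\hat g_k$ and $\hat B_k$. Set them to zero at some index $j$, and apply (4.1) for $k=j-1,\dots,0$. By (4.6),

$$\|\hat g_k\|\le\|\hat g_{k+1}\|+Ch_k\|\hat B_{k+1}\|+Ch_k^{12},\qquad \|\hat B_k\|\le\|\hat B_{k+1}\|+Ch_k^{12}(1+\|\hat g_k\|).$$

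Suppose that $\|\hat g_l\|\le1$ for $k<l\le j$. Then (4.10) gives $\|\hat B_l\|\le Ch_l^{10}$ for these $l$, and hence $\|\hat g_k\|\le Ch_k^9\le1$. By induction the two estimates hold for all $k\le j$, uniformly in $j$. Letting $j\to\infty$ along a diagonal subsequence gives a solution for all $k$.

By Lemma 4.2, the four singular values of the $4\times5$ matrix $(g_k\ \ B_k)$ are bounded away from zero. Since $g_k=-B_ks_k/\lambda_k$, every unit vector $y$ satisfies $c\le(1+\|s_k\|/\lambda_k)\|y^TB_k\|$. This proves the last claim. □

### 4.3. The map $F$.

It remains to fit a regular map to these data, in such a way that backtracking returns exactly $\lambda_k$.

**Theorem 4.4.** *Let $\sigma,\vartheta\in(0,1)$, $\eta_k\ge0$ and $k\eta_k\to0$. There are constants $c,C>0$ and an integer $J\ge2$ with the following property. For all $\chi\in(0,1]$ and $K\ge1$ there is a $C^2$ diffeomorphism $F$ of $\mathbb R^7$ with*

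$$\|F'(x)\|,\ \|F'(x)^{-1}\|,\ \|F''(x)\|\le C\qquad\text{for all }x,$$

*and there are points $x_k$, invertible matrices $B_k$ and steplengths $\lambda_k\in\{1,\sigma,\sigma^2,\dots\}$ such that:*

*i) $B_0=F'(x_0)$, (2.1) holds, $s_k=\lambda_kp_k$ with $p_k=-B_k^{-1}F_k$, and $1\le\|F_k\|\le C$.*

*ii) For $k<J$, we have $\lambda_k=1$, $\|s_k\|\le C$ and $\|F_{k+1}\|\le\vartheta\|F_k\|$.*

*iii) For $k\ge J$ and all $\lambda\ge\lambda_k/\sigma$, we have $\|F(x_k\pm\lambda p_k)\|>(1+\eta_k)\|F_k\|$.*

*iv) For $k\ge J$, we have $\|s_k\|\le Ck^{-1/2}$, $\|F(x_k\pm s_k)\|\ge(1-\vartheta)\|F_k\|$ and $\|F_{k+1}\|\le(1-\lambda_k)\|F_k\|$. Moreover,*

$$\|F_k\|-\|F_{k+1}\|\ge\frac c{k\ln^2k}\qquad(k\ge J), \tag{4.11}$$

$$\|F_k\|-\|F_{k+1}\|\ge\frac{c\chi}k\Big(\frac kK\Big)^{\chi/2}\qquad(J\le k\le K). \tag{4.12}$$

*v) $\|F_k\|\to\sqrt2$, and the limit points of $\{x_k\}$ form a smooth simple closed curve.*

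*Proof.* We identify $\mathbb R^4$ with the subspace $z=0$, $\zeta=0$ of $\mathbb R^7=\{(x,z,\zeta)\in\mathbb R^4\times\mathbb C\times\mathbb R\}$. Until the last step, indices are those of Lemma 4.3.

*Step 1: a model map.* By Lemma 4.1 *iii)*, the map $(\theta,r,t)\mapsto X(\theta)+(r-1)\mathbf e+tX''(\theta)$ is an embedding for $(r,t)$ near $(1,0)$. Also, $(\theta,r)\mapsto re^{i\omega r}Y(\theta)$ is a diffeomorphism onto an annulus. Hence there are smooth compactly supported maps $\Pi:\mathbb R^4\to\mathbb C$ and $\Psi:\mathbb C\to\mathbb R^4$ such that, for $(r,t)$ near $(1,0)$,

$$\Pi\big(X+(r-1)\mathbf e+tX''\big)=(1-t)re^{i\omega r}Y,\qquad \Psi(re^{i\omega r}Y)=X+(r-1)\mathbf e.$$

Differentiating $|\Pi(X(\theta))|^2=1$ twice gives

$$(X')^T\,\nabla^2|\Pi|^2\,X'=-(\nabla|\Pi|^2)^TX''=2.$$

So $|\Pi(X+\ell w)|^2\ge1+c\ell^2$ for $|\ell|\le\ell_0$, with some $\ell_0>0$.

By Lemma 4.1 *iv)*, the closed set $\{X(\theta)+\ell w(\theta):|\ell|\ge\ell_0\}$ misses the curve. Take a smooth $\phi:\mathbb R^4\to[0,1]$ that vanishes near the curve and equals 1 on this set and outside a ball. Following a device of Klee [8], define

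$$F^\circ(x,z,\zeta)=\big(1+\zeta+\phi(x),\ \ z+\Pi(x),\ \ x-\Psi(z+\Pi(x))\big).$$

The equation $F^\circ=(y_1,y_2,y_3)$ has the unique solution

$$x=y_3+\Psi(y_2),\qquad z=y_2-\Pi(x),\qquad \zeta=y_1-1-\phi(x).$$

Thus $F^\circ$ is a diffeomorphism, and both it and its inverse have bounded first and second derivatives. For $r$ near 1,

$$F^\circ(X+(r-1)\mathbf e)=(1,\,re^{i\omega r}Y,\,0). \tag{4.13}$$

Furthermore, $\|F^\circ(X+\ell w)\|^2\ge2+\min\{c\ell^2,2\}$ for all $\ell$, with equality at $\ell=0$.

Since $\|F^\circ\|\to\infty$ at infinity, compactness gives $\ell_1,c_1,\delta_1>0$ with the following property. Suppose that $\|\tilde F-F^\circ\|_{C^2}\le\delta_1$, $\|x-X(\theta)\|\le\delta_1$, $\|u\|=1$ and $\|u-w(\theta)\|\le\delta_1$. Then $\varphi(\ell)=\|\tilde F(x+\ell u)\|^2-\|\tilde F(x)\|^2$ satisfies

$$\varphi''(\ell)\ge c_1\quad(|\ell|\le\ell_1),\qquad \varphi(\ell)\ge c_1\quad(|\ell|\ge\ell_1). \tag{4.14}$$

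In Steps 2 and 3 we fix first $\delta$ small and then $\tau_0$ large, both independently of $\chi$ and $K$.

*Step 2: interpolation.* Multiply $f-(\varrho Y,0)\in\mathcal O_{3/4}$ by a cutoff that equals 0 for $\tau\le\tau_0-1$ and 1 for $\tau\ge\tau_0$. Regard the product as a function of $(\theta,r)$. Since $|r'|\ge\tau^{-2}$, its derivatives of order at most two in these variables are $O(\tau^6e^{-3\tau/4})$. Extended by zero, it is therefore a $C^2$ function supported in $1\le r\le1+2\delta$, and its $C^2$ norm tends to zero as $\tau_0\to\infty$.

Transfer this function to the surface $X(\theta)+(r-1)\mathbf e$, and extend it to $\mathbb R^7$ by means of a fixed tubular neighbourhood and cutoff. Add it to the real components 2, 3 and 4 of $F^\circ$. By (4.13) and Lemma 4.3, the resulting map takes the value $(g_k,0)+O(h_k^9)$ at $x_k$.

For $l>k$ we have $h_l<h_k$ and

$$\|x_l-x_k\|\ge c(r_k-r_{k+1})\ge ch_k^2/\tau_k^2\ge 2h_k^3.$$

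The remaining errors can thus be removed by bump functions supported in disjoint balls of radii $h_k^3$. These have $C^2$ norms $O(h_k^3)$, so their sum converges in $C^2$.

We obtain a map $\tilde F$ with $\tilde F(x_k)=(g_k,0)$, and $\|\tilde F-F^\circ\|_{C^2}\to0$ as $\tau_0\to\infty$. For large $\tau_0$, the map $\tilde F\circ(F^\circ)^{-1}$ differs from the identity by a contraction. Hence $\tilde F$ is a diffeomorphism with the required bounds.

From now on we write $g_k$ for $(g_k,0)$ and $B_k$ for $\operatorname{diag}(B_k,1,1,\pm1)$. The sign is the same for all $k$, and is chosen so that $\det B_0$ has the sign of $\det\tilde F'$. Relations (4.1) remain valid.

*Step 3: the trial points.* By (4.7), Lemma 4.3 and $|r'|\ge\tau^{-2}$,

$$\|g_k\|^2-\|g_{k+1}\|^2\asymp|r'(\tau_k)|\,h_k^2. \tag{4.15}$$

Also, $\|g_k\|^2$ decreases to 2, and we may assume that $\|g_0\|^2\le3$. Since $\lambda_k\le h_k^{13}$ and $\|s_k\|=O(h_k)$, a large $\tau_0$ ensures

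$$\|g_{k+1}\|\le(1-\lambda_k)\|g_k\|,\qquad \|\tilde F(x_k\pm s_k)\|\ge(1-\vartheta)\|g_k\|.$$

Apply (4.14) with $x=x_k$ and $u=u_k$, and let $t=\|s_k\|$. We have $\varphi(0)=0$, and (4.15) gives $|\varphi(t)|\le C(\delta+\tau_0^{-2})t^2$. For $t/\sigma\le|\ell|\le\ell_1$, the error formula for linear interpolation at $0$ and $t$ gives

$$\varphi(\ell)\ge\frac{\varphi(t)}t\,\ell+\frac{c_1}2\ell(\ell-t)\ge\Big(\frac{c_1}2(1-\sigma)-C(\delta+\tau_0^{-2})\Big)\ell^2\ge c\ell^2.$$

Together with the second part of (4.14), this shows that

$$\|\tilde F(x_k+\ell u_k)\|^2\ge\|g_k\|^2+ch_k^2\qquad\text{whenever }|\ell|\ge\|s_k\|/\sigma. \tag{4.16}$$

Now $\tau_0$ is fixed, so $h_k^2\asymp1/(k+1)$. Since $k\eta_k\to0$, we can fix $J\ge2$ such that

$$(1+\eta_{J+k})^2\|g_k\|^2<\min\{4,\ \|g_k\|^2+ch_k^2\}\qquad\text{for all }k\ge0. \tag{4.17}$$

*Step 4: the first $J$ iterations.* Take a large number $T$. For $k=-1,\dots,-J$, set $s_k=-T^{|k|}\mathbf e$, $x_k=x_{k+1}-s_k$ and $\lambda_k=1$. Define $g_k$ and $B_k$ by (4.1), which here gives $B_k=B_{k+1}-g_{k+1}s_k^T/\|s_k\|^2$. By induction,

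$$B_k=B_0+O(1/T),\qquad g_k=T^{|k|}\big(B_0\mathbf e+O(1/T)\big).$$

By Lemma 4.3, $B_0$ and $B_0^{-1}$ are bounded independently of $\chi$ and $K$. We may thus fix one $T$ for which the following hold for $-J\le k<0$:

- $\det B_k$ has the sign of $\det B_0$, and $B_k^{-1}$ is uniformly bounded;
- $\|g_{k+1}\|\le\vartheta\|g_k\|$;
- each of the two families $\{g_k\}$ and $\{\tilde F(x_k)\}$ consists of points of norm at least 3, at mutual distance at least 1.

The region $\{\|y\|>2\}$ is connected, and so is the group of matrices with positive determinant. By isotopy extension [7, Chapter 8], there is a smooth diffeomorphism $\Theta$ of $\mathbb R^7$, equal to the identity outside a compact subset of this region, with

$$\Theta(\tilde F(x_k))=g_k\quad(-J\le k<0),\qquad \Theta'(\tilde F(x_{-J}))=B_{-J}\tilde F'(x_{-J})^{-1}.$$

As $\chi$ and $K$ vary, these interpolation data stay in a compact set of admissible data. Nearby data are matched by adding $C^2$-small bump functions to $\Theta$. A finite covering then shows that $\Theta'$, $(\Theta')^{-1}$ and $\Theta''$ can be bounded uniformly.

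Let $F=\Theta\circ\tilde F$. Then $F=\tilde F$ where $\|\tilde F\|\le2$, and $\|F\|>2$ elsewhere. Increase all indices by $J$. Items *i)* and *ii)* hold by construction, and *iii)* follows from (4.16) and (4.17).

In the new numbering, $h_k^2\asymp1/k$ and $\tau_k=\frac12\ln k+O(1)$ for $k\ge J$. Hence (4.4) gives $|r'(\tau_k)|\ge c/\ln^2k$, and also $|r'(\tau_k)|\ge c\chi(k/K)^{\chi/2}$ when $k\le K$. Item *iv)* now follows from Step 3.

Finally, $r_k\to1$, while $\theta_k\to\infty$ with increments tending to zero. The limit set is therefore the whole curve $X$, which proves *v)*. □

### 4.4. Nonconvergence and lower bounds.

We apply Theorem 4.4 first to the algorithm of [12].

**Theorem 4.5.** *Let $\alpha\in(0,\frac12)$ and $\gamma,\epsilon_\ell,\sigma\in(0,1)$, and let Assumption 2.1 hold with $k\eta_k\to0$. There are a $C^2$ diffeomorphism $F$ of $\mathbb R^7$, with $F'$, $(F')^{-1}$ and $F''$ bounded, and a point $x_0$ with the following property. Algorithm 1 with Rule M and $B_0=F'(x_0)$ is well defined, $\|F_k\|$ decreases to $\sqrt2$, and the limit points of $\{x_k\}$ fill a closed curve.*

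*Proof.* Use Theorem 4.4 with $\chi=K=1$ and $\vartheta=\min\{1-2\alpha,\alpha\gamma\epsilon_\ell\}$. For $k<J$, the first trial step satisfies (2.2) by *ii)*.

Let $k\ge J$. By *iii)*, all trial steps with $\lambda>\lambda_k$ are rejected. At $\lambda=\lambda_k$, Item *iv)* shows that (2.2) fails for both signs and that (2.3) holds for $\lambda_kp_k$. So the algorithm generates the sequence of Theorem 4.4. □

**Remark.** The choice $\eta_k=\|F_0\|^{1/4}/(k+1)^2$ made in [12] is covered. Take $\eta_k=1/(k+1)^2$ in Theorem 4.5 and divide $F$ by $\|F_0\|$, which does not affect the iterates. The same iterates are also generated by monotone backtracking with the test $\|F(x_k+\lambda p_k)\|\le(1-\alpha\lambda)\|F_k\|$.

For Rule L$_q$ we consider multiples $\mu F$ of the maps in Theorem 4.4. In the next statement, $\mathcal C$ denotes the set of pairs $(F,x_0)$ with $F\in C^2(\mathbb R^7,\mathbb R^7)$ for which $\|F'\|$, $\|(F')^{-1}\|$, $\|F''\|$ and $\|F(x_0)\|$ are bounded by the constant $C$ of that theorem for $\vartheta=\frac12$.

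**Theorem 4.6.** *Let $\sigma\in(0,1)$, $\beta>0$ and $q>1$, and let Assumption 2.1 hold with $k\eta_k\to0$. There are $c_2,\mu_0>0$ with the following property. For every $\mu\ge\mu_0$ there is $(F,x_0)\in\mathcal C$ such that Algorithm 1 with Rule L$_q$, applied to $\mu F$ with $B_0=\mu F'(x_0)$, is well defined and has $\|\mu F(x_k)\|\ge\mu$*

*i) for all $k\le c_2\,\mu^{2/(2-q)}$, if $1<q<2$;*

*ii) for all $k\le e^{c_2\mu}$, if $q=2$;*

*iii) for all $k$, if $q>2$.*

*Proof.* Replacing $F$ and $B_k$ by $\mu F$ and $\mu B_k$ leaves $p_k$ unchanged and replaces $\beta$ by $\beta/\mu$ in (2.4). For large $\mu$, the first $J$ unit steps of Theorem 4.4 are accepted, by Items *i)* and *ii)* there.

For $k\ge J$, the trial steps with $\lambda>\lambda_k$ are rejected. The step $s_k$ is accepted whenever

$$\|F_k\|-\|F_{k+1}\|\ge\frac{\beta C^q}\mu\,k^{-q/2}. \tag{4.18}$$

*i)* Take $\chi=2-q$. By (4.12), inequality (4.18) holds for $J\le k\le K$ if $K^{(2-q)/2}=c(2-q)\mu/(\beta C^q)$.

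*ii)* Take $\chi=1/\ln K$, so that $(k/K)^{\chi/2}\ge e^{-1/2}$. By (4.12), inequality (4.18) holds for $J\le k\le K$ if $\ln K=ce^{-1/2}\mu/(\beta C^2)$.

*iii)* Take $\chi=K=1$. The sequence $k^{1-q/2}\ln^2k$ is bounded, so (4.11) implies (4.18) for all $k\ge J$ once $\mu$ is large. □

These lower bounds match Theorem 3.1. For all systems $\mu F$ with $(F,x_0)\in\mathcal C$, we may take $L=O(\mu)$ and $c_F=O(1/\mu)$. Hence $H=O(\mu)$, with $H\asymp\mu$ in our examples, and $\lambda_*$ stays bounded away from zero. With an exact initial Jacobian and a fixed tolerance, $E_0=0$ and $k_\dagger=O(\mu)$.

On this class the longest runs therefore have $\Theta(\mu^{2/(2-q)})$ iterations for $1<q<2$, and $e^{\Theta(\mu)}$ iterations for $q=2$. Newton's method with the same linesearch needs $O(\mu)$ iterations.

### 4.5. Final remarks.

Appending equations $(x)_j=0$ extends the examples to every $n\ge7$. We do not claim that seven is the least possible dimension, or that the constructed runs persist under perturbation of the data. For $q=2$, the two bounds agree only up to the constant in the exponent.

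Two restrictions matter for the comparison with [12]. First, the directions $p_k$ in our examples are unbounded, so projection onto a bounded set $\Omega$ would alter the run. Second, we use (2.1) at every iteration. This is permitted by the algorithm and the theory of [12], whereas the secant codes tested there recompute the Jacobian periodically. Our examples do not apply to those codes.

## 5. Conclusions.

For Broyden's update without restarts, regularity of the Jacobian does not make the algorithm of [12] globally convergent. The assumption on $B_k^{-1}$ in its convergence theorem and the small-steplength alternative in its complexity bound are both needed, already in the unconstrained case.

Among the linesearches that charge a power $q$ of the step norm, the choice $q=2$ of Li and Fukushima is critical. Larger powers can fail to converge, and $q=2$ has exponential worst-case cost in fixed dimension. Every $q\in(1,2)$ gives a polynomial bound, whose exponent $2/(2-q)$ cannot be lowered.
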